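# AN ARCSINE LAW FOR TIME-INVARIANT MOMENTUM APPLIED AFTER A MONOTONE PRECONDITIONER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much acceleration is possible when gradients are preconditioned first and time-invariant momentum is applied afterwards. The setting is smooth strongly convex minimization with exact gradients and condition number $Q$. The preconditioner never increases, decreases by a total factor of at most $\kappa>1$, and is otherwise arbitrary. The momentum is any linear filter with bounded scalar weights that uses the current gradient. Among guarantees whose prefactor is subexponential in the dimension, the best contraction factor is
$$1-\Theta_\kappa\big(Q^{-1/\nu}\big),\qquad \nu=1+\frac2\pi\arcsin\frac1{\sqrt\kappa}.$$
A fractional version of Nesterov's method attains it with $O_\kappa(\log^2Q)$ momentum buffers. A fixed number of buffers gives only $1-\Theta(1/Q)$, as gradient descent does. Filters that beat these limits on scalar quadratics can amplify the error exponentially in the dimension. When the two operations are exchanged, one buffer gives $1-\Omega_\kappa(Q^{-1/2})$.

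## 1 INTRODUCTION

Most optimizers used on large problems combine momentum with a step size for each coordinate. The two can be composed in either order. ADAM (Kingma & Ba, 2014), NADAM (Dozat, 2016) and AMSGrad (Reddi et al., 2018) accumulate raw gradients and rescale the result. The PA-SGD method, introduced in *A Preconditioned Accelerated Stochastic Gradient Descent Algorithm*, rescales each gradient and passes it to the scheme of Nesterov (1983). This second order is also used by Ziyin et al. (2020) and Patitucci & Mokhtari (2026). Everett & Qiu (2026) compare the two orders experimentally.

The PA-SGD paper treats a generic bounded preconditioner, under the key condition that no coordinate's step size increases. Its regret bound requires the momentum to vanish geometrically. It therefore leaves open whether momentum applied to such preconditioned gradients can accelerate.

In this paper we answer that question for all time-invariant linear momentum filters, on smooth strongly convex functions with exact gradients. Let $Q$ be the condition number, and let each step size decrease by a total factor of at most $\kappa>1$. Unless the guarantee has an exponential dependence on the dimension, the optimal number of iterations per digit of accuracy has order $Q^{1/\nu}$, where
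$$\nu=1+\alpha,\qquad \alpha=\frac2\pi\arcsin\frac1{\sqrt\kappa}. \tag{1}$$
This is $Q^{3/5}$ for $\kappa=4/3$, $Q^{2/3}$ for $\kappa=2$, and $Q^{3/4}$ for $\kappa=4$. The lower bound holds even if each step size changes only once. Any polynomial improvement over gradient descent needs $\Omega_\kappa(\log Q)$ buffers, so no constant tuning of PA-SGD accelerates on this class.

Earlier guarantees for accelerated methods with a changing metric are of two main kinds. For generic metrics, Bonettini et al. (2016) obtain Nesterov's rate with a constant that multiplies together the successive changes of the metric. For monotone diagonal preconditioners in dimension $d$, this product can be $\kappa^d$. Our result shows that fast filters really do incur an exponential loss. Other works use a specific adaptive preconditioner and a known radius for the solution (Ene et al., 2021; Kovalev, 2026; Yu et al., 2026). Our upper bound needs neither, and does not depend on $d$.

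The proofs draw on robust control and harmonic analysis. We use the multipliers of Zames & Falb (1968), which Lessard et al. (2016) applied to optimization. We prove their necessity by a separation argument in the spirit of Megretski & Treil (1993) and Kharitenko & Scherer (2024), together with convex interpolation (Taylor et al., 2017). The passage from gain to rate follows the gain margin viewpoint of Ugrinovskii et al. (2023). The arcsine has the same origin as the angle between past and future in Helson & Szegő (1960). Fractional filters as a source of robustness go back to Bode (1945), and Lucas et al. (2019) proposed mixing momentum buffers. To our knowledge, the exponent (1) and the lower bound on the number of buffers are new.

Section 2 defines the algorithms. Section 3 proves the upper bounds and Section 4 the matching lower bounds. Section 5 discusses their scope.

## 2 THE FILTERED GRADIENT ALGORITHM

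Write $g_t=\nabla f(\theta_t)$, and include the step size in the preconditioner $P_t$. With exact gradients, PA-SGD is
$$a_{t+1}=\mu_ta_t-P_tg_t,\qquad \theta_{t+1}=\theta_t-P_tg_t+\mu_{t+1}a_{t+1},\qquad a_0=0. \tag{2}$$
We study the family
$$\theta_{t+1}=\theta_t-\sum_{j=0}^{t}w_jP_{t-j}g_{t-j}. \tag{3}$$
A *filter* is a bounded real sequence $(w_j)_{j\ge0}$ with $w_0\neq0$. We identify it with $W(z)=\sum_jw_jz^j$. It *has $m$ buffers* if $W$ is a ratio of polynomials of degree at most $m$. This covers linear recursions with constant scalar coefficients that compute the step from the preconditioned gradients using $m$ stored vectors.

Gradient descent is $W=1$. Heavy ball momentum is $W=1/(1-\mu z)$. The method (2) with constant $\mu$ is $W=1+\mu/(1-\mu z)$. Multiplying $W$ by a constant changes the step size.

### 2.1 CONVERGENCE ASSUMPTIONS

We assume that $f:\mathbb R^d\to\mathbb R$ satisfies
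$$f\text{ is }\sigma\text{-strongly convex},\qquad \nabla f\text{ is }1\text{-Lipschitz},\qquad Q=1/\sigma\ge2. \tag{A1}$$
The preconditioners are symmetric matrices with
$$I\succeq P_0\succeq P_1\succeq\cdots\succeq \kappa^{-1}I,\qquad \kappa>1. \tag{A2}$$
For diagonal matrices and a constant step size, (A2) is a normalized form of the monotonicity and lower bound conditions in the PA-SGD paper. The matrix $P_t$ may depend on $g_0,\dots,g_t$, and the filter may be tuned to $Q$ and $\kappa$. Our upper bounds allow full matrices. Our lower bounds use diagonal ones.

### 2.2 FILTER DESIGN

With $\alpha$ and $\nu$ from (1), we propose
$$W(z)=1+\frac{K(z)-1}{z},\qquad K(z)=K_0(z):=(1-\mu z)^{-\alpha},\qquad \mu=1-\delta,\quad \delta=Q^{-1/\nu}. \tag{4}$$
The value $\alpha=1$ would give Nesterov's filter, and $\alpha=0$ would give gradient descent. In between, the weights decay like $j^{\alpha-1}\mu^j$.

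We will also approximate $K_0$ by $K(z)=\sum_{l=1}^m\pi_l/(1-b_lz)$, with positive weights $\pi_l$ summing to one. The update is then
$$s_t^{(l)}=b_ls_{t-1}^{(l)}+P_tg_t,\qquad \theta_{t+1}=\theta_t-P_tg_t-\sum_{l=1}^m\pi_lb_ls_t^{(l)},\qquad s^{(l)}_{-1}=0. \tag{5}$$

## 3 CONVERGENCE PROPERTIES

In the proofs we take the minimizer $\theta^*$ to be $0$, with $f(0)=0$. We write $f_t=f(\theta_t)$ and $\|x\|_t^2=\langle x,P_tx\rangle$.

For a sequence $g$, let $\hat g(z)=\sum_tg_tz^t$. Inner products and norms of sequences are those of $\ell^2$. A function on the unit circle with real summable Fourier coefficients acts on sequences by convolution. It is *causal* if it has no negative powers of $z$. An integral without limits is a mean over the unit circle.

Proof outline: Lemma 1 shows that a causal filter whose phase is at most $\arcsin\kappa^{-1/2}$ stays positive after preconditioning. Property 2 supplies two inequalities along the trajectory. We sum them with exponential weights and apply the lemma.

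**Lemma 1.** *Let $J$ be causal, with $\operatorname{Re}J>0$ on the unit circle. Under (A2), every finitely supported sequence $(g_t)_{t\ge0}$ satisfies*
$$\langle g,J(Pg)\rangle\ge\int\Big(\operatorname{Re}J-\big(1-\kappa^{-1}\big)\frac{|J|^2}{\operatorname{Re}J}\Big)\|\hat g\|^2. \tag{6}$$

*Proof.* Let $g^{\ge j}$ be the part of $g$ at times $t\ge j$. By causality,
$$S:=\langle g,Jg^{\ge j}\rangle=\langle g^{\ge j},Jg^{\ge j}\rangle=\int\operatorname{Re}J\,\|\hat g^{\ge j}\|^2.$$
The Cauchy–Schwarz inequality, applied to the first expression, gives $S^2\le S\int(|J|^2/\operatorname{Re}J)\|\hat g\|^2$. Hence $S\le\int(|J|^2/\operatorname{Re}J)\|\hat g\|^2$.

By (A2), $P_t=I-\sum_{j\le t}\Delta_j$, where $\Delta_j\succeq0$ and $\sum_j\Delta_j\preceq(1-\kappa^{-1})I$. Apply the bound on $S$ to $\Delta_j^{1/2}g$, sum over $j$, and subtract from $\langle g,Jg\rangle$. ∎

**Property 2.** *Put $y_t=\theta_t-P_tg_t$ and $\phi_t=f_t-\frac12\|g_t\|_t^2$, with $y_{-1}=\theta_0$ and $\phi_{-1}=\|\theta_0\|^2$. Under (A1) and (A2), for $t\ge0$ we have $0\le f(y_t)\le\phi_t$ and*
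$$\phi_t-\phi_{t-1}\le\langle g_t,y_t-y_{t-1}\rangle,\qquad \phi_t\le\langle g_t,y_t\rangle-\tfrac\sigma2\|y_t\|^2. \tag{7}$$

*Proof.* The descent lemma and $P_t\preceq I$ give $f(y_t)\le\phi_t$. For $t\ge1$, the standard inequality for smooth convex functions and $P_{t-1}\preceq I$ give
$$f_t-f_{t-1}\le\langle g_t,\theta_t-\theta_{t-1}\rangle-\tfrac12\|g_t-g_{t-1}\|_{t-1}^2. \tag{8}$$
The right side equals
$$\langle g_t,y_t-y_{t-1}\rangle+\|g_t\|_t^2-\tfrac12\|g_t\|_{t-1}^2-\tfrac12\|g_{t-1}\|_{t-1}^2.$$
Since $\|g_t\|_t\le\|g_t\|_{t-1}$, the first inequality of (7) follows. At $t=0$ it follows from $f_0+\frac12\|g_0\|^2\le\|\theta_0\|^2$.

Apply the same standard inequality to the $(1-\sigma)$-smooth convex function $f-\frac\sigma2\|\cdot\|^2$, at $\theta_t$ and $0$. After rearranging,
$$\phi_t\le\langle g_t,y_t\rangle-\tfrac12\langle g_t,(I-P_t)g_t\rangle-\tfrac{\sigma}{2(1-\sigma)}\|\theta_t-g_t\|^2.$$
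Now use $y_t=(\theta_t-g_t)+(I-P_t)g_t$, the bound $(I-P_t)^2\preceq I-P_t$, and $\sigma\|u+v\|^2\le\frac\sigma{1-\sigma}\|u\|^2+\|v\|^2$. ∎

**Theorem 3.** *Let $\epsilon=\delta/(64\kappa)$ and $\rho=\sqrt{1-\epsilon}$. Under (A1) and (A2), the filter (4) satisfies*
$$f(y_T)-f(\theta^*)\le2\rho^{2T}\|\theta_0-\theta^*\|^2,\qquad \|\theta_T-\theta^*\|\le16\sqrt{\kappa Q^3}\,\rho^T\|\theta_0-\theta^*\|.$$
*The same holds for any $K$ with real coefficients that is analytic near $|z|\le1/\rho$, has $K(0)=1$, and obeys $|K-K_0|\le\epsilon/5$ on $|z|=1/\rho$.*

*Proof.* The update gives $y_t-y_{t-1}=-(K(Pg))_t$ for $t\ge0$. Put $\zeta=1-\mu z=\delta+\mu(1-z)$. The formal series $\hat y=\sum_{t\ge0}y_tz^t$ then satisfies
$$\hat y=\frac{\delta\hat y+\mu\theta_0}{\zeta}-\frac{\mu K}{\zeta}\widehat{Pg}. \tag{9}$$
Let $\tilde g_t=\rho^{-t}g_t$ and $\tilde y_t=\rho^{-t}y_t$ for $0\le t\le T$, and let both vanish at other times. From now on we evaluate $K$, $K_0$ and $\zeta$ at $z/\rho$, with $|z|=1$. Define
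$$J=K\big(\rho^2+\epsilon\mu/\zeta\big),\qquad n^2=\int|\zeta|^{-2}\|\hat{\tilde g}\|^2.$$

Add the inequalities (7) with weights $\rho^2$ and $\epsilon$, multiply by $\rho^{-2t}$, and sum over $0\le t\le T$. By (9), causality and Cauchy–Schwarz,
$$\rho^{-2T}\phi_T-\rho^2\phi_{-1}\le-\langle\tilde g,J(P\tilde g)\rangle+\epsilon n\big(\delta\|\tilde y\|+\|\theta_0\|\big)-\tfrac{\epsilon\sigma}2\|\tilde y\|^2.$$
The last two terms sum to at most $\frac{\epsilon\delta^2}{\sigma}n^2+\frac{\epsilon\sigma}{2\delta^2}\|\theta_0\|^2$. Since $\sigma=\delta^{1+\alpha}$,
$$\rho^{-2T}\phi_T+\langle\tilde g,J(P\tilde g)\rangle-\epsilon\delta^{1-\alpha}n^2\le2\|\theta_0\|^2. \tag{10}$$

We apply Lemma 1 to $J_0=K_0(\rho^2+\epsilon\mu/\zeta)$. We have $\operatorname{Re}\zeta\ge1-\mu/\rho\ge\delta/2$ and $|\zeta|\le2$. With $q=\delta/(2|\zeta|)\le1$, this gives $|\arg\zeta|\le\pi/2-q$. The factor $\rho^2+\epsilon\mu/\zeta$ has modulus in $[63/64,33/32]$. Its argument is at most $\epsilon/|\zeta|=q/(32\kappa)\le\alpha q/2$ in absolute value. Thus
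$$\psi:=|\arg J_0|\le\psi_0(1-q/\pi),\qquad \psi_0=\pi\alpha/2.$$
By (1), $\cos^2\psi_0=1-\kappa^{-1}$. By concavity of the cosine, the weight in (6) is
$$|J_0|\frac{\cos^2\psi-\cos^2\psi_0}{\cos\psi}\ge|J_0|(\cos\psi-\cos\psi_0)\ge|J_0|\frac q\pi(1-\cos\psi_0)\ge\frac{|J_0|q}{2\pi\kappa}\ge5\epsilon|\zeta|^{-\nu}.$$

The term subtracted in (10) has weight $\epsilon\delta^{1-\alpha}|\zeta|^{-2}\le2\epsilon|\zeta|^{-\nu}$. The difference of the two weights is at least $3\epsilon/4$. Replacing $J_0$ by $J$ costs at most $\frac\epsilon4\|\tilde g\|^2$. Therefore
$$\rho^{-2T}\phi_T+\tfrac\epsilon2\|\tilde g\|^2\le2\|\theta_0\|^2.$$
The claims follow from $0\le f(y_T)\le\phi_T$, $\|\theta_T\|\le Q\|g_T\|$ and $1/\delta\le Q$. ∎

**Corollary 1.** *The bounds of Theorem 3 hold for a method of the form (5) with $O(\log Q\,\log(\kappa Q))$ buffers.*

*Proof.* Comparing coefficients gives $K_0(z)=\mathbb E\,(1-bz)^{-1}$, where $b/\mu$ has the $\mathrm{Beta}(\alpha,1-\alpha)$ distribution. Split $[0,\mu]$ into $O(\log Q)$ intervals on each of which $1-b$ varies by a factor of at most two. If $b_0$ is the midpoint of the interval containing $b$, and $|z|=1/\rho$, then
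$$|b-b_0|\le\tfrac13(1-b_0),\qquad |z^{-1}-b_0|\ge\rho-b_0\ge\tfrac23(1-b_0)\ge\tfrac23\delta.$$
So the Taylor polynomial of degree $2n-1$ in $b$, centered at $b_0$, approximates $(1-bz)^{-1}$ within $3\cdot4^{-n}/\delta$.

On each interval, replace the distribution of $b$ by its $n$-point Gaussian quadrature. This rule has positive weights and is exact through degree $2n-1$. The resulting $K$ has $K(0)=1$ and $|K-K_0|\le6\cdot4^{-n}/\delta$, so $n=O(\log(\kappa Q))$ suffices. ∎

For comparison, a standard energy argument handles the opposite order.

**Theorem 4.** *Let $m_{-1}=0$, $m_t=\mu m_{t-1}+g_t$ and $\theta_{t+1}=\theta_t-P_t(g_t+\mu m_t)$, where $1-\mu=1/(2\sqrt{\kappa Q})$. Under (A1) and (A2),*
$$f(\theta_T)-f(\theta^*)\le2\Big(1-\frac1{20\sqrt{\kappa Q}}\Big)^T\|\theta_0-\theta^*\|^2.$$

*Proof.* Put $E_t=f_t+\frac12\|m_t\|_t^2$ and $S_t=\langle m_t,\theta_t\rangle$. Then $|S_t|\le\sqrt{\kappa Q}\,E_t$. Inequality (8) and $P_t\preceq P_{t-1}$ give
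$$E_t\le f_{t-1}+\tfrac{\mu^2}2\|m_{t-1}\|_{t-1}^2-\tfrac12\|g_{t-1}\|_{t-1}^2.$$
From $f_t\le\langle g_t,\theta_t\rangle$ we get
$$f_t-S_t\le-\mu S_{t-1}+\tfrac32\|m_{t-1}\|_{t-1}^2+\tfrac12\|g_{t-1}\|_{t-1}^2.$$
Let $\lambda=(1-\mu)/4$ and $V_t=E_t+\lambda(f_t-S_t)$. Then $\frac78E_t\le V_t\le\frac54E_t$, and
$$V_t-V_{t-1}\le-\lambda E_{t-1}+\lambda(1-\mu)S_{t-1}\le-\tfrac\lambda2E_{t-1}\le-\tfrac{2\lambda}5V_{t-1}.$$
Finally, $E_0\le\|\theta_0\|^2$. ∎

## 4 LOWER BOUNDS AND MAIN RESULTS

To include (2) with $\mu_t\to1$, we consider the slightly larger family
$$\theta_t=\theta_0-\sum_{k=1}^th_{t,k}P_{t-k}g_{t-k},\qquad h_{t,1}\ne0,\quad \sup_{t,k}\frac{|h_{t,k}|}k<\infty,\quad \lim_{t\to\infty}h_{t,k}=h_k. \tag{11}$$
Let $G(z)=\sum_{k\ge1}h_kz^k$. For a filter, $h_{t,k}=w_0+\dots+w_{k-1}$ and $G=zW/(1-z)$.

Let $e_t(a)$ be the scalar iterates of (11) when $\theta_0=1$ and $P_tg_t=a\theta_t$. For $a\in[\sigma/\kappa,1]$, these are runs on admissible scalar quadratics with constant preconditioners. Throughout this section, $C$ denotes a positive constant that depends only on $\kappa$ and may change from line to line.

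We say that a recursion *explodes* if there is $\Lambda>1$ such that, for every $T$, some instance of (A1) and (A2) in dimension $O(T)$ has
$$\|\theta_T-\theta^*\|/\|\theta_0-\theta^*\|=\Omega(\Lambda^T).$$
The implied constants are independent of $T$. We further require the preconditioners to be diagonal with entries in $\{1,1/\kappa\}$, so that each entry changes at most once.

Proof outline: a recursion that does not explode admits a multiplier certifying this fact. Any such multiplier limits the growth of $G$ along $[0,1)$. Limited growth forces slow convergence on a scalar quadratic.

### 4.1 EXISTENCE OF A MULTIPLIER

**Lemma 5** (Taylor et al., 2017). *Given finitely many pairs $(\theta_t,g_t)$, put $u_t=g_t-\sigma\theta_t$ and $v_t=\theta_t-g_t$. Suppose that numbers $F_t$ satisfy*
$$D_{s,t}:=F_s-F_t-\langle u_t,v_s-v_t\rangle\ge0\quad\text{for all }s,t.$$
*Then some $f$ satisfying (A1) has $\nabla f(\theta_t)=g_t$ for all $t$.*

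*Proof.* Let $F(v)=\max_t\{F_t+\langle u_t,v-v_t\rangle\}$, so that $u_t\in\partial F(v_t)$. Take
$$f(\theta)=\tfrac\sigma2\|\theta\|^2+\tfrac1{1-\sigma}\min_v\big\{F(v)+\tfrac12\|(1-\sigma)\theta-v\|^2\big\}.$$
The second term is convex and $(1-\sigma)$-smooth. Its gradient at $\theta_t$ is $u_t$, because $(1-\sigma)\theta_t=u_t+v_t$. ∎

Let $p_n=1$ for $n<0$ and $p_n=1/\kappa$ for $n\ge0$. Write $G_r(z)=G(rz)$.

**Property 6.** *If (11) does not explode, then for each $r\in(0,1)$ there is*
$$M(z)=1-\sum_{k\in\mathbb Z\setminus\{0\}}\ell_kz^k,\qquad \ell_k\ge0,\qquad \sum_k\ell_k<1,$$
*such that every finitely supported real sequence $\xi$ on $\mathbb Z$ satisfies*
$$\big\langle\xi+\sigma G_r(p\xi),\ M\big(\xi+G_r(p\xi)\big)\big\rangle\ge0. \tag{12}$$

*Proof.* Associate with $\xi$ the sequence
$$c_k(\xi)=-\sum_n\big(\xi+\sigma G_r(p\xi)\big)_n\big(\xi+G_r(p\xi)\big)_{n+k},\qquad k\in\mathbb Z.$$
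It lies in the Banach space of real sequences tending to zero. Let $\mathcal C$ be the convex cone of finite sums of such sequences. With $\eta=(r+r^{-1})/2>1$, define the open convex cone
$$\mathcal O=\Big\{c:\ \sup_{k\ne0}c_k<\eta c_0\Big\}.$$

Suppose that the cones are disjoint. By Hahn–Banach, some summable linear functional is positive on $\mathcal O$ and nonpositive on $\mathcal C$. Write $\mathbf 1_k$ for the unit sequences. Testing on $\mathbf 1_0$ lets us normalize its zeroth coefficient to one. Testing on $\mathbf 1_0-n\mathbf 1_k$, with $n\to\infty$, shows that its other coefficients are nonpositive. Testing on $\mathbf 1_0+\eta'\sum_{0<|k|\le n}\mathbf 1_k$, for a fixed $1<\eta'<\eta$, bounds their absolute sum by $1/\eta'$. Nonpositivity on $\mathcal C$ is then (12).

It remains to show that any $c\in\mathcal C\cap\mathcal O$ produces an explosion. Collect the finitely many sequences that generate $c$ into one nonzero vector-valued sequence $\xi$. Use one block of coordinates for each $i\in\mathbb Z$, and set
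$$g_t(i)=r^{-t}\xi_{t-i},\qquad P_t(i)=p_{t-i}I,\qquad t\ge0.$$
Define $\theta_t$ by (11), with $\theta_0=0$. By dominated convergence,
$$\theta_t(i)=-r^{-t}\big(G_r(p\xi)\big)_{t-i}$$
up to an error whose $\ell^2$ norm in $i$ is $o(r^{-t})$.

Put $F_t=c_0r^{-2t}/2$, and add an index $*$ whose point, gradient and value are zero. Let $\bar c=\sup_{k\neq0}c_k$, so that $0\le\bar c<\eta c_0$. If the error is omitted, then $\langle u_t,v_s\rangle=r^{-s-t}c_{s-t}$. For $s\ne t$ this gives
$$D_{s,t}=\tfrac{c_0}2(r^{-2s}+r^{-2t})-r^{-s-t}c_{s-t}\ge\tfrac12(c_0-\bar c/\eta)(r^{-2s}+r^{-2t}),$$
and also $D_{*,t}=D_{t,*}=F_t$. Restoring the error changes each quantity by $o(r^{-2n})$, where $n$ is the largest time involved. Hence only finitely many of the $D_{s,t}$ are negative.

We repair these with one more coordinate. Since $h_{t,1}\ne0$, the polynomial $e_t$ has degree exactly $t$. We can therefore choose $a\in(\sigma,1)$ for which all $e_t(a)$ are distinct and nonzero. Give the new coordinate position $\beta e_t(a)$, gradient $a\beta e_t(a)$ and preconditioner $1$. Add $\frac12(a-\sigma)(1-a)\beta^2e_t(a)^2$ to $F_t$. With $e_*=0$, this increases $D_{s,t}$ by
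$$\tfrac12(a-\sigma)(1-a)\beta^2\big(e_s(a)-e_t(a)\big)^2.$$
A sufficiently large fixed $\beta$ makes every $D_{s,t}$ nonnegative.

Only $O(T)$ coordinates are nonzero up to time $T$. On these coordinates, Lemma 5 gives a function with minimizer $0$ that generates the trajectory up to time $T$. We have $\|\theta_0\|=\beta$ and $\|\theta_T\|\ge\|g_T\|\ge r^{-T}\|\xi\|$, so the recursion explodes. ∎

### 4.2 THE GROWTH OF A STABLE FILTER

We need a weighted form of Nehari's theorem and a form of Schwarz's lemma. As usual, $H^p$ denotes the Hardy space of the disc.

**Lemma 7** (Cotlar & Sadosky, 1979). *Let $U_\pm\ge0$ and $Z$ be bounded functions on the circle. Suppose that*
$$\int\Big(U_-|\xi_-|^2+U_+|\xi_+|^2+\operatorname{Re}(Z\xi_+\bar\xi_-)\Big)\ge0$$
*for all polynomials $\xi_+$ in $z$ and all polynomials $\xi_-$ in $z^{-1}$ without constant term. Then some $R\in H^\infty$ satisfies $|Z-R|\le2\sqrt{U_-U_+}$ almost everywhere.*

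Write $\mathcal P[\cdot](x)$ for the Poisson integral at $x$, and let $\tau(x)=\log\frac{1+x}{1-x}$.

**Lemma 8.** *Let $H$ be analytic in the disc and real on $(-1,1)$, with bounded imaginary part. If $|\operatorname{Im}H|\le\beta+E$ almost everywhere on the circle, for a constant $\beta$ and a function $E\ge0$, then*
$$|dH/d\tau|\le2\beta/\pi+\mathcal P[E](x)\qquad\text{on }(-1,1).$$

*Proof.* At $x=0$, use $H'(0)=\frac1\pi\int_{-\pi}^{\pi}\operatorname{Im}H(e^{i\varphi})\sin\varphi\,d\varphi$ and $\tau'(0)=2$. For other $x$, compose with $z\mapsto(z+x)/(1+xz)$, which translates $\tau$. ∎

**Property 9.** *Suppose that (11) does not explode, and that $1+aG$ has no zero in the open unit disc for any $a\in[\sigma/\kappa,1]$. Let $\Gamma=(\kappa+G)/(\kappa+\sigma G)$. If $1\le G\le Q$ on $[x_1,x_2]\subset[0,1)$, then*
$$\log\Gamma(x_2)-\log\Gamma(x_1)\le\nu\big(\tau(x_2)-\tau(x_1)\big)+C. \tag{13}$$

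*Proof.* It suffices to prove (13) for $G_r$, with $C$ independent of $r$. We can then apply it on $[x_1/r,x_2/r]$ and let $r\to1$. So we write $G$ for $G_r$, which is analytic near the closed disc, and take $M$ from Property 6.

*Step 1: a pointwise inequality.* Define
$$b_-=1+\sigma G,\qquad b_+=1+\sigma G/\kappa,\qquad \Gamma_-=\frac{1+G}{b_-},\qquad A=M\Gamma_-,\qquad B=M\Gamma.$$
Both $\Gamma_-$ and $\Gamma$ omit $(-\infty,0]$, since such a value would give a zero of some $1+aG$. We use their principal logarithms. Their ratio is
$$\chi:=\frac{\Gamma_-}{\Gamma}=\frac{\kappa-\sigma-(\kappa-1)/\Gamma}{1-\kappa\sigma+(\kappa-1)\sigma\Gamma}=1+\frac{(\kappa-1)(1-\sigma)G}{(\kappa+G)(1+\sigma G)}. \tag{14}$$

Split $\hat\xi=\xi_-+\xi_+$ into negative and nonnegative powers. The operators in (12) are real, so (12) extends to complex $\xi$ in the form
$$\int\operatorname{Re}\Big[(Ab_-\xi_-+Bb_+\xi_+)\overline{(b_-\xi_-+b_+\xi_+)}\Big]\ge0.$$
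Each of $|\xi_\pm|^2$ can be any nonnegative trigonometric polynomial. Setting the other part to zero shows that $\operatorname{Re}A\ge0$ and $\operatorname{Re}B\ge0$. Apply Lemma 7 with
$$U_-=|b_-|^2\operatorname{Re}A,\qquad U_+=|b_+|^2\operatorname{Re}B,\qquad Z=(\bar A+B)b_+\bar b_-.$$
By averaging $R(z)$ with $\overline{R(\bar z)}$, we may assume that $R$ has real coefficients. Then $N=Rb_-/b_+$ belongs to $H^\infty$ and satisfies
$$\Big|\bar A+B-\frac{N}{|b_-|^2}\Big|\le2\sqrt{\operatorname{Re}A\operatorname{Re}B}. \tag{15}$$
In particular, $\operatorname{Re}N\ge0$.

On the circle, put $\Omega=N/(|b_-|^2\bar B)$. Square (15), use $|\bar A+B|^2-4\operatorname{Re}A\operatorname{Re}B=|A-B|^2$, and divide by $|B|^2$. This gives
$$|\Omega|^2+|\chi-1|^2\le2\operatorname{Re}\big[\Omega(\chi+\bar B/B)\big]\le2\operatorname{Re}(\Omega\chi)+2|\Omega|. \tag{16}$$
Consequently,
$$\frac{|\chi-1|^2}{2(1+|\chi|)}\le|\Omega|\le2(1+|\chi|). \tag{17}$$
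Since $\chi\not\equiv1$, the function $N$ is not identically zero. It therefore has positive real part in the disc.

*Step 2: the phase.* We have $|\arg M|<\pi/2$, $|\arg\Gamma|<\pi$ and $\operatorname{Re}B\ge0$. These force $|\arg M+\arg\Gamma|\le\pi/2$. Hence
$$\omega=\arg N+\arg M+\arg\Gamma$$
is an argument of $\Omega$ that lies in $[-\pi,\pi]$.

The left side of (16) is at least $2|\Omega||\chi-1|$, so $|\chi-1|\le\operatorname{Re}(e^{i\omega}\chi)+1$. Since $1-2/\kappa=\cos\pi\alpha$, it follows that
$$\cos\omega\ge\cos\pi\alpha-2|\chi-\kappa|/\kappa.$$
As $0<\alpha<1$, this implies $|\omega|\le\pi\alpha+C|\chi-\kappa|$.

Let $\varepsilon=|\Gamma|^{-1}+\sigma|\Gamma|$, which is at least $\sigma$. By (14), $|\chi-\kappa|\le C\varepsilon$ whenever $\varepsilon\le1/(4\kappa)$. Elsewhere we use $|\omega|\le\pi$. In both cases,
$$|\omega|\le\pi\alpha+C\big(|\Gamma|^{-1/4}+|\sigma\Gamma|^{1/4}\big). \tag{18}$$

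*Step 3: factorization.* We use the Wiener–Hopf factorization of a random walk (Feller, 1971). Expanding the logarithm gives $\log M=-\sum_{k\in\mathbb Z}l_kz^k$, with summable $l_k\ge0$. Put
$$M_+(z)=\exp\Big(-\sum_{k\ge1}l_kz^k\Big),\qquad M_-(z)=\exp\Big(-\sum_{k\ge0}l_{-k}z^k\Big).$$
On the circle, $M=M_+\overline{M_-}$. The series $1/\overline{M_-}$ has nonnegative coefficients and no positive powers. Hence every positive power in $M_+=M/\overline{M_-}$ has a nonpositive coefficient. Thus $M_+$ is concave and positive on $[0,1]$. For $0\le x'\le x''<1$, this gives
$$\log\frac{M_+(x')}{M_+(x'')}\le\log\frac{1-x'}{1-x''}\le\tau(x'')-\tau(x'). \tag{19}$$

Define the analytic function
$$H=\log N+\log\Gamma+\log M_+-\log M_-.$$
It is real on $(-1,1)$. Its imaginary part is bounded, so it belongs to $H^2$ and equals the Poisson integral of its boundary values. These are
$$\operatorname{Im}H=\omega,\qquad \operatorname{Re}H=2\log|b_-\Gamma M_+|+\log|\Omega|.$$

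*Step 4: from phase to growth.* Each $F$ among $\Gamma^{1/4}$, $\Gamma^{-1/4}$ and $\Gamma_-^{1/8}\Gamma^{-1/8}$ has $|\arg F|\le\pi/4$. So $|F|\le\sqrt2\operatorname{Re}F$, and $\mathcal P[|F|](x)\le\sqrt2F(x)$ for real $x$. Lemma 8 and (18) now give
$$dH/d\tau\le2\alpha+C\big(\Gamma^{-1/4}+(\sigma\Gamma)^{1/4}\big). \tag{20}$$

On $[x_1,x_2]$ we have $1\le b_-\le2$ and $1\le\Gamma\le Q$. By (14), we also have $1+1/C\le\chi\le\kappa$ there. The inequality $\log(1+|\chi|)\le8|\chi|^{1/8}$ gives $\mathcal P[\log(1+|\chi|)]\le C$ on this interval. Subharmonicity gives
$$\mathcal P[\log|\chi-1|](x)\ge\log|\chi(x)-1|\ge-C.$$
By (17), $|\mathcal P[\log|\Omega|]|\le C$, and therefore
$$|H-2\log\Gamma-2\log M_+|\le C\quad\text{on }[x_1,x_2].$$

Regard $L=\log\Gamma-\nu\tau$ as a function of $\tau$ on this interval. The last bound, (19) and (20) show that, for $\tau'\le\tau''$,
$$L(\tau'')-L(\tau')\le C+C\int_{\tau'}^{\tau''}\big(\Gamma^{-1/4}+(\sigma\Gamma)^{1/4}\big)\,d\tau.$$
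Choose $\tau'\le\tau''$ to maximize the left side. Then $L(\tau')\le L(\tau)\le L(\tau'')$ between these points. Since $1\le\Gamma\le Q$ and $\nu\ge1$, it follows that $\Gamma\ge e^{\tau-\tau'}$ and $\sigma\Gamma\le e^{\tau-\tau''}$. The integral is at most $8$, which proves (13). ∎

### 4.3 THE OPTIMAL RATE

**Theorem 10.** *Let $0<\rho<1$. Suppose that a filter does not explode, and that $e_t(a)=O(\rho^t)$ for every $a\in[\sigma/\kappa,1]$. Then*
$$1-\rho\le CQ^{-1/\nu}.$$
*If the filter has $m$ buffers, then also $1-\rho\le C^{m+1}/Q$. The constant $C$ depends only on $\kappa$.*

*Proof.* The series $X_a(z)=\sum_te_t(a)z^t$ is analytic in $|z|<1/\rho$, and (3) gives
$$1+aG(z)=\frac1{(1-z)X_a(z)}.$$
So $G$ extends meromorphically to this larger disc, and no $1+aG$ vanishes there. In particular, Property 9 applies. The function $1+aG$ is positive on $[0,1)$, so the same identity gives $G(x)\to+\infty$ as $x\uparrow1$. On the larger disc, $\Gamma$ is analytic and omits $(-\infty,0]$. It equals $Q$ at every pole of $G$, including $z=1$.

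Let $x_2$ be the first point of $[0,1)$ where $G=Q$. Let $x_1$ be the last earlier point where $G=1$. Then
$$\Gamma(x_1)\le2,\qquad \frac Q{\kappa+1}\le\Gamma(x_2)=\frac{\kappa+Q}{\kappa+1}\le\frac34Q.$$
Apply Lemma 8 to $\log\Gamma(z/\rho)$, with $\beta=\pi$ and $E=0$. We obtain
$$\log\tfrac43\le2\big(\tau(\rho)-\tau(\rho x_2)\big)\le\frac{4(1-x_2)}{1-\rho}.$$
Since $1-x_2\le2e^{-\tau(x_2)}$, this yields
$$1-\rho\le Ce^{-\tau(x_2)}. \tag{21}$$
Property 9 gives $\log Q\le\nu\tau(x_2)+C$, which proves the first claim.

Now suppose that the filter has $m$ buffers. In the variable $\lambda=(1-z)/(1+z)$, the function $\Gamma$ is rational of degree at most $m+1$. All its finite zeros and poles $\lambda_j$ have $\operatorname{Re}\lambda_j\le0$. For $\lambda=e^{-\tau}>0$, the difference
$$\log|\lambda-\lambda_j|-\log\max(\lambda,|\lambda_j|)$$
is unimodal and lies in $[0,\log2]$. Hence, as a function of $\tau$, $\log\Gamma$ is the sum of two parts. One is continuous and piecewise linear, with integer slopes and at most $2m+3$ pieces. The other is a remainder of total variation at most $3(m+1)$.

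Restrict to $[\tau(x_1),\tau(x_2)]$. Consider a piece of length $\Delta$ and slope $n\ge2$, on which the remainder has variation $V$. Property 9 gives $(n-\nu)\Delta\le C+V$. Since $1<\nu<2$,
$$(n-1)\Delta\le\frac{C+V}{2-\nu}.$$
All other pieces have slope at most one. Summing over the pieces gives $\log Q\le\tau(x_2)+C(m+1)$. The second claim follows from (21). ∎

We can now state the main result. Say that a filter *guarantees rate $\rho$* if
$$\|\theta_t-\theta^*\|\le B(d)\,\rho^t\|\theta_0-\theta^*\|$$
for all $t$ and all instances of (A1) and (A2), with a prefactor $B(d)=e^{o(d)}$. The prefactor may depend arbitrarily on $Q$, $\kappa$ and the filter.

**Corollary 2 (the arcsine law).** *For $\kappa>1$ and $Q\ge2$, the infimum $\rho^*$ of the rates guaranteed by filters satisfies*
$$\frac{Q^{-1/\nu}}{128\kappa}\le1-\rho^*\le CQ^{-1/\nu}.$$
*The infimum $\rho_m^*$ over filters with $m$ buffers satisfies*
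$$\frac1{2\kappa Q}\le1-\rho^*_m\le\frac{C^{m+1}}Q.$$
*Both statements remain true if only diagonal preconditioners are allowed.*

*Proof.* A filter that guarantees a rate $\rho<1$ cannot explode, and it has $e_t(a)=O(\rho^t)$. Theorem 10 gives both right inequalities. Theorem 3 gives the first left inequality. For the second, take $W=1$, which satisfies $f_{t+1}\le f_t-\|g_t\|^2/(2\kappa)\le(1-\sigma/\kappa)f_t$. ∎

The argument also covers Nesterov's classical increasing momentum schedule.

**Corollary 3.** *For every $\kappa>1$ there is $Q_0$ such that, for all $Q\ge Q_0$, the method (2) explodes for every prescribed schedule with $\mu_t\in[0,1]$ and $\mu_t\to1$.*

*Proof.* The method has the form (11), with
$$h_{t,k}=1+\sum_{j=1}^k\mu_{t-k+1}\cdots\mu_{t-k+j}\longrightarrow k+1.$$
Thus $G=(1-z)^{-2}-1$. Since $\operatorname{Re}(1-z)>0$ in the disc, $1+aG$ has no zero there for $0<a\le1$. If the method did not explode, Property 9, applied between the points where $G=1$ and $G=Q$, would give $\log Q\le\frac\nu2\log(Q+1)+C$. This fails for large $Q$, because $\nu<2$. ∎

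## 5 CONCLUSIONS

For generic monotone preconditioners with a fixed ratio $\kappa>1$, the order of momentum and preconditioning changes the exponent of the condition number. With prefactors subexponential in the dimension, the iterations needed per digit of accuracy are as follows.

| Method | Iterations per digit |
|---|---|
| Preconditioner first, fixed number of buffers | $\Theta(Q)$ |
| Preconditioner first, best filter | $\Theta(Q^{1/\nu})$ |
| Momentum first, one buffer | $O(\sqrt Q)$ |

These results assume exact gradients and smooth strongly convex functions. The lower bounds choose the preconditioner from the class (A2), and we do not claim that a particular second-moment rule generates it. They use dimensions that grow with the horizon. They do not cover nonlinear rules or general time-varying coefficients. The number of buffers needed for the optimal rate lies between orders $\log Q$ and $\log^2Q$.

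## REFERENCES

*A preconditioned accelerated stochastic gradient descent algorithm.* Manuscript (the PA-SGD paper).

H. W. Bode. *Network Analysis and Feedback Amplifier Design.* 1945.

S. Bonettini, F. Porta and V. Ruggiero. A variable metric forward-backward method with extrapolation. *SIAM J. Sci. Comput.*, 2016.

M. Cotlar and C. Sadosky. On the Helson–Szegő theorem and a related class of modified Toeplitz kernels. *Proc. Sympos. Pure Math.* 35, 1979.

T. Dozat. Incorporating Nesterov momentum into Adam. *ICLR Workshop*, 2016.

A. Ene, H. L. Nguyen and A. Vladu. Adaptive gradient methods for constrained convex optimization and variational inequalities. *AAAI*, 2021.

K. Everett and S. Qiu. Optimizer memory schedules for outscaling the overtraining axis. arXiv:2609.04577, 2026.

W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II. 1971.

H. Helson and G. Szegő. A problem in prediction theory. *Ann. Mat. Pura Appl.*, 1960.

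A. Kharitenko and C. Scherer. On the exactness of a stability test for discrete-time Lur'e systems with slope-restricted nonlinearities. *IEEE Trans. Automat. Control*, 2024.

D. Kingma and J. Ba. Adam: a method for stochastic optimization. arXiv:1412.6980, 2014.

D. Kovalev. Optimal projection-free adaptive SGD for matrix optimization. arXiv:2604.02505, 2026.

L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.

J. Lucas, S. Sun, R. Zemel and R. Grosse. Aggregated momentum: stability through passive damping. *ICLR*, 2019.

A. Megretski and S. Treil. Power distribution inequalities in optimization and robustness of uncertain systems. *J. Math. Systems Estim. Control*, 1993.

Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.*, 1983.

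F. Patitucci and A. Mokhtari. Adaptive optimization via momentum on variance-normalized gradients. arXiv:2602.10204, 2026.

S. Reddi, S. Kale and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.

A. Taylor, J. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 2017.

V. Ugrinovskii, I. Petersen and I. Shames. A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions. *Automatica*, 2023.

Y. Yu, L. Chen and M. Feng. Variance-reduced stochastic Hessian-driven Nesterov acceleration with Adam-style preconditioning. arXiv:2611.11277, 2026.

G. Zames and P. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 1968.

L. Ziyin, Z. T. Wang and M. Ueda. LaProp: separating momentum and adaptivity in Adam. arXiv:2002.04839, 2020.
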